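# Rational certificates for matrix copositivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Parrilo's semidefinite tests prove that a matrix is copositive by exhibiting a sum of squares identity. We determine the orders for which a rational matrix that passes these tests must also have an identity with rational coefficients. Every rational matrix of order at most six that is the sum of a positive semidefinite and a nonnegative matrix is such a sum over the rationals. Every rational matrix of order at most seven that passes some level of the hierarchy has a rational certificate at some, possibly higher, level. Both bounds are sharp. We give an integer matrix of order seven whose only decomposition involves a cubic irrationality, and one of order eight that passes every level but has a rational certificate at none.

## 1 Introduction

A symmetric matrix $M$ is *copositive* if $x^TMx\ge0$ for every vector $x\ge0$. The property is co-NP-complete [11], so in practice it is established through sufficient conditions. The classical one is the existence of a decomposition

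$$M=P+N,\qquad P\succeq0,\quad n_{ij}\ge0. \tag{1}$$

Parrilo [13] placed (1) at the bottom of a hierarchy of sum of squares tests, and pointed out that the pair $P,N$ serves as an efficiently checkable certificate.

The data of such a problem are usually rational, and a certificate is checked most directly in rational arithmetic. The tests, however, only assert that a *real* certificate exists. This raises a question: if a rational matrix passes a test, must it have a rational certificate? If not, does it help to move up the hierarchy?

For general forms, the corresponding question is due to Sturmfels. A positive definite Gram matrix can be rounded to a rational one [14], and sums of squares over totally real fields descend to $\mathbb Q$ [6]. On the other hand, Scheiderer [16] found rational forms that are sums of squares over $\mathbb R$ but not over $\mathbb Q$, and Laplagne [7] found a strictly positive one. These examples are not the even quartics that arise from matrices. For the copositivity tests, Palomba et al. [12] studied bit size and approximate solution under a strict feasibility assumption. Schweighofer and Vargas [17] proved that every copositive matrix of order five has a real certificate at some level. To our knowledge, rationality on the boundary of the test cones has not been studied.

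We show that the answer is governed by two thresholds. For condition (1), real certificates of rational matrices can always be replaced by rational ones exactly when the order is at most six. If the level is allowed to increase, the same holds for the whole hierarchy exactly when the order is at most seven. In particular, the theorem of [17] holds over $\mathbb Q$.

Section 2 fixes notation and states the results we quote. Section 3 treats small matrix completion problems. The two positive results are proved in Section 4, and the matching counterexamples are given in Section 5.

## 2 Background

Matrices are real and symmetric, $M[J]$ is a principal submatrix, and $\langle X,Y\rangle=\operatorname{tr}XY$. We write $q(x)=x^TMx$, and $\Delta$ for the standard simplex in $\mathbb R^n$. A *zero* of a copositive $M$ is a point $u\in\Delta$ with $q(u)=0$. At a zero we have $Mu\ge0$, and

$$S(u):=\{i:u_i>0\}\ \subseteq\ J(u):=\{j:(Mu)_j=0\}.$$

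The test of level $r$ asks whether $(\sum z_i^2)^r\,q(z_1^2,\dots,z_n^2)$ is a sum of squares. Split each squared form according to the parities of its exponents, and average over sign changes of the $z_i$. Without changing the field of coefficients, this gives the equivalent identity

$$\Big(\sum_i x_i\Big)^r q(x)=\sum_k x^{\varepsilon_k}p_k(x)^2, \tag{2}$$

where $\varepsilon_k\subseteq\{1,\dots,n\}$, $x^\varepsilon=\prod_{i\in\varepsilon}x_i$, and the $p_k$ are forms. We call (2) a *certificate of level $r$*. It is *rational* if the $p_k$ have rational coefficients.

Level zero is condition (1). Since positive rationals are sums of rational squares, a rational certificate of level zero amounts to a rational pair $P,N$. The diagonal of $N$ can be moved into $P$, so we work with

$$\mathcal D(M)=\{P\succeq0:\ p_{ii}=m_{ii},\ p_{ij}\le m_{ij}\}.$$

A point in the relative interior of $\mathcal D(M)$ has the largest possible range, and $M-P$ then has the largest possible support. A nonempty convex set is *rationally dense* if its rational points are dense in it, or equivalently if its affine hull is defined over $\mathbb Q$.

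The matrices satisfying (1) form a closed cone. Its dual consists of the *doubly nonnegative* matrices, those that are both positive semidefinite and nonnegative. In order at most four, these are *completely positive*, that is, sums of matrices $yy^T$ with $y\ge0$ [3, 10].

Let $R=\mathbb Q[x]/(\sum x_i-1)$, and let $T\subseteq R$ be the set of sums of elements $x^\varepsilon p^2$ with $p\in R$. This set is closed under sums and products. Homogenizing with $\sum x_i$ shows that $M$ has a rational certificate of some level if and only if $q\in T$. By Pólya's theorem [5], every element of $R$ that is positive on $\Delta$ lies in $T$.

We also use the Positivstellensatz, which holds over $\mathbb Q$ [18]. Let $I$ be an ideal of $R$, and $V$ its zero set in $\Delta$.

- **(P1)** If $f\ge0$ on $V$, then $\tau f\equiv f^{2k}+\tau'\pmod I$ for some $k$ and some $\tau,\tau'\in T$.
- **(P2)** If $f=0$ on $V$, then $f^{2k}+\tau\in I$ for some $k$ and some $\tau\in T$.

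## 3 Rational completions

A *completion problem* prescribes rational values $m_{ii}$ on the diagonal and $m_{ij}$ on the edges of a graph $G$. Let $\mathcal C$ be the set of positive semidefinite matrices with these entries. We always assume that $\mathcal C$ is nonempty, and regard its elements as Gram matrices of vectors $v_1,\dots,v_n$.

The completions of maximal rank have a common kernel. This kernel and the prescribed entries define the affine hull of $\mathcal C$. Hence $\mathcal C$ is rationally dense if the kernel has a rational basis, and in particular if one completion of maximal rank is rational.

Two simplifications will be used repeatedly. An entry that takes a constant rational value on $\mathcal C$ may be added to $G$. If the $2\times2$ block of an edge is singular, one of its vectors is a rational multiple of the other, and eliminating it gives an equivalent problem with one vertex fewer. We call such an edge *singular*.

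On a chordal graph, a completion exists if and only if all clique blocks are positive semidefinite [4]. The inductive construction below is standard; see also [8].

**Lemma 1** *If $G$ is chordal, or becomes chordal after adding one edge, then $\mathcal C$ is rationally dense.*

**Proof:** A chordal graph has a vertex $k$ whose neighbors form a clique. The projection of $v_k$ on the span of these neighbors is a fixed rational combination of them, and the remainder has a fixed rational squared length. By induction, take a rational completion of maximal rank for $G-k$. Choosing the remainder orthogonal to all the other vectors gives one for $G$.

Now let $G+ab$ be chordal, and put $t=\langle v_a,v_b\rangle$. By Schur complements, each clique containing $a$ and $b$ imposes a condition $(t-\alpha)^2\le\beta$ with $\alpha,\beta\in\mathbb Q$. The feasible values of $t$ form the intersection of these intervals.

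If the intersection is a single point, either some $\beta$ is zero, or the point equals $\alpha+\sqrt\beta=\alpha'-\sqrt{\beta'}$. In the second case $\sqrt\beta+\sqrt{\beta'}$ is rational, and hence so is $\sqrt\beta$. Thus rational values of $t$ are always dense among the feasible ones. Each of them gives a chordal problem, and the claim follows by convexity. □

**Lemma 2** *Suppose that $G$ is connected, the diagonal is positive, and all completions have rank at most two. Then the completion is unique and rational.*

**Proof:** Place the vectors in the plane, with $v_1=(\sqrt{m_{11}},0)$. Along each edge of a spanning tree we have $v_j=\alpha v_i\pm\sqrt\beta\,v_i^\perp$, where $\alpha$ and $\beta\ge0$ are fixed rationals. So $\mathcal C$ is finite, and being convex it is a point. All Galois conjugates of the coordinates are real. Every conjugate of the completion is therefore a completion, and so equals it. □

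The next lemma is related to the description of cycle completions in [1].

**Lemma 3** *If $G$ is a cycle with no singular edge and no positive definite completion, then the completion is unique and rational. Every completion problem on at most five vertices is rationally dense.*

**Proof:** By separation, there is a nonzero $Y\succeq0$, supported on the diagonal and the cycle, with $YX=0$ for all $X\in\mathcal C$. Each row of $Y$ is a linear relation among three consecutive vectors. Suppose that $Y$ vanished on an edge. The first nonzero row along the remaining path would then give a singular edge. Hence $v_{i+1}\in\operatorname{span}(v_{i-1},v_i)$ for all $i$, and Lemma 2 applies.

A nonchordal graph on at most five vertices is either the 5-cycle or contains an induced 4-cycle. In the second case one chord makes it chordal. (If the fifth vertex is adjacent to two opposite vertices of the 4-cycle, join those two.) The 5-cycle has a positive definite completion, or reduces to four vertices, or is covered by the first statement. □

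## 4 Main Results

We begin with condition (1). On six vertices the signs of the inequalities defining $\mathcal D(M)$ become important, and they enter through the dual cone.

**Theorem 1** *Let $M$ be a rational matrix of order $n\le6$ that satisfies (1). Then $\mathcal D(M)$ is rationally dense. In particular, $P$ and $N$ can be chosen rational.*

**Proof:** Let $P$ be in the relative interior of $\mathcal D(M)$, and let $G$ consist of the pairs with $p_{ij}=m_{ij}$. Near $P$, the set $\mathcal D(M)$ coincides with the set $\mathcal C$ of completions of $M$ on $G$. So the two sets have the same affine hull, and $P$ has maximal rank in $\mathcal C$. It suffices to show that $\mathcal C$ is rationally dense. By Lemma 3 we may assume that $n=6$, and that $G$ has no singular edge.

*Case A: $M$ has a zero.* Take a zero $u$ with minimal support $S$. Then $Pu=0$, and $S$ is a clique of $G$. By minimality the kernel of $M[S]$ is spanned by $u$, so $u$ is rational. After a positive rational diagonal scaling, $\sum_{i\in S}v_i=0$ is the only relation among the vectors of $S$.

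Call $k\notin S$ *full* if it has at least $|S|-1$ neighbors in $S$. All inner products of a full vertex with $S$ are fixed rationals. Suppose that some $i\in S$ has only full neighbors outside $S$. Then $v_i$ can be eliminated, leaving a problem on five vertices. Up to relabeling, such an $i$ exists except in two situations.

In the first, $S=\{1,2,3,4\}$, and the neighbors of $5$ and $6$ in $S$ are $\{1,2\}$ and $\{3,4\}$. Replacing $v_1,\dots,v_4$ by $v_1,\ v_1+v_2,\ v_3$ again gives a problem on five vertices.

In the second, $S=\{1,2,3\}$, and the edges leaving $S$ are $14$, $25$, $36$. We divide this situation into three parts.

(i) Some pair in $\{4,5,6\}$, say $46$, is not an edge. Fixing $t=\langle v_1,v_5\rangle$ also fixes $\langle v_3,v_5\rangle=-t-m_{25}$, and the resulting graph is chordal. Each clique restricts $t$ by at most one condition $(t-\alpha)^2\le\beta$ with rational $\alpha,\beta$. The proof of Lemma 1 applies.

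(ii) The set $\{4,5,6\}$ is a clique and $M[4,5,6]$ is singular. Then $v_6=\lambda v_4+\mu v_5$ with nonzero rational $\lambda,\mu$. The completions correspond to the positive semidefinite members of a rational pencil

$$X(t)=\begin{bmatrix}M[1,2]&C_0+tC_1\\ (C_0+tC_1)^T&M[4,5]\end{bmatrix},\qquad C_1=\begin{bmatrix}0&\lambda\\-\mu&0\end{bmatrix}.$$

The determinant $f(t)=\det X(t)$ is a rational quartic with leading coefficient $\lambda^2\mu^2$. We need only consider the case of a single feasible value $t_0$. If $X(t_0)$ has rank two, Lemma 2 applies. Otherwise it has rank three, and $X(t)$ has exactly one negative eigenvalue for nearby $t\ne t_0$. So $f<0$ there, and $t_0$ is a multiple root. If $t_0$ were irrational, $f$ would be a positive multiple of the square of its minimal polynomial, a contradiction.

(iii) The set $\{4,5,6\}$ is a clique and $M[4,5,6]\succ0$. If $P$ has rank five, its kernel is spanned by $u$ and we are done. Assume that it does not, and describe completions by the Gram matrix $X$ of $v_1,v_2,v_4,v_5,v_6$. Let $X_0$ correspond to $P$.

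Consider the polyhedron in which the diagonal and the entry $12$ are fixed, and the six other edges of $G$ are bounded above by the entries of $M$. It contains no positive definite $X$, since a small step from $X_0$ towards such an $X$ would give an element of $\mathcal D(M)$ of rank five. Separation and linear programming duality give a nonzero matrix

$$Y=\begin{bmatrix}Y_1&K\\K^T&Y_2\end{bmatrix}\succeq0,\qquad K=\begin{bmatrix}d_1&0&-d_3\\0&d_2&-d_3\end{bmatrix},$$

with $X_0Y=0$, all $d_i\ge0$, and $Y_2$ entrywise nonnegative.

If $Kz=0$, then $(0,Y_2z)$ lies in $\ker X_0$. Since $v_4,v_5,v_6$ are independent, this forces $Y_2z=0$. If all $d_i$ were positive, the choice $z_i=1/d_i$ would give $Y_2=0$ and hence $K=0$, which is absurd. By symmetry we may thus assume $d_3=0$.

The choice $z=e_3$ now shows that $Y$ is supported on the cycle $1,2,5,4$. This cycle therefore has no positive definite completion, and by Lemma 3 its completion is unique and rational. So $\{1,\dots,5\}$ can be made a clique, and the graph becomes chordal.

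*Case B: $M$ has no zero.* We may assume that $P$ is singular. Then $M$ lies on the boundary of the cone (1), so $\langle M,Y\rangle=0$ for some $Y$ spanning an extreme ray of the doubly nonnegative cone. We have $PY=0$, and the graph $H$ of positive off-diagonal entries of $Y$ is contained in $G$.

Since $M$ has no zero, $Y$ is not completely positive. It therefore has rank at least three and at least five nonzero rows. By extremality, $H$ is connected on these rows.

If $Y$ has a zero row, every completion of $H$ on the other five indices annihilates the corresponding block of $Y$, and has rank at most two. By Lemma 2 these five indices can be made a clique, and the graph becomes chordal. If $Y$ has no zero row and $\operatorname{rank}P\le2$, Lemma 2 applies directly.

There remains the case $\operatorname{rank}P=\operatorname{rank}Y=3$, with $Y$ the Gram matrix of nonzero vectors $y_1,\dots,y_6\in\mathbb R^3$. Since $\ker P$ is the range of $Y$, three of the $v_i$ are independent if and only if the other three $y_i$ are.

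Choose a completion of maximal rank whose vectors $v_i\in\mathbb R^3$ have algebraic coordinates. We will show that all its Galois conjugates are positive semidefinite. Their average is then a rational completion of maximal rank, as in the averaging argument of [6].

Let $w_i\in\mathbb C^3$ be the images of the $v_i$ under a Galois automorphism. They have the prescribed bilinear products and the same linear dependence pattern. A complex orthogonal transformation makes the vectors of one independent triangle of $H$ real. Reality then propagates by two rules.

- **(R1)** If $ijk$ is a triangle of $H$, and $w_i,w_j$ are real and independent, then $w_k$ is real.
- **(R2)** If $w_k$ lies in the span of two real vectors, and this span contains a real $w_i$ with $ik\in H$, then $w_k$ is real.

In both cases, the projection of $w_k$ on the named neighbors is real. The remainder is a multiple of a real vector, and its square is a Schur complement of a positive semidefinite block of $M$, so it is real too.

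It remains to find the structure of $H$ (compare [19]). The cone generated by the $y_i$ has five or six extreme rays. Otherwise $Y=B^TY'B$ with $B\ge0$ and $Y'$ doubly nonnegative of order at most four, and $Y$ would be completely positive.

Choose one $y_i$ on each extreme ray. Any three of these are independent. Let $O$ be their orthogonality graph. Each plane $y_i^\perp$ supports the cone, so a vertex of $O$ has at most two neighbors, and two such neighbors span a facet. A triangle in $O$ would make $Y$ completely positive, and a 4-cycle would make two generators parallel.

Suppose that there are six rays. Then any three $v_i$ are independent, and $O$ is a union of paths, a 5-cycle with an isolated vertex, or a 6-cycle.

- In a 6-cycle, the two alternating triples are dual bases up to positive scaling. The Gram matrix of one triple and its inverse are then both nonnegative, hence diagonal. This gives a triangle in $O$, so the case is impossible.
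- If $O$ is contained in the path $1,2,\dots,6$, start from the triangle $135$ and apply (R1) to $136$, $164$ and $462$.
- If $O$ is a 5-cycle with an isolated vertex, then $H$ is a wheel, and (R1) applies around the hub.

Suppose that there are five rays, generated by $y_1,\dots,y_5$ in cyclic order. Then $Y=B^TY[1,\dots,5]B$ with $B\ge0$, so $Y[1,\dots,5]$ is also extreme. Each orthogonal pair imposes one linear condition on the six-dimensional space of symmetric $3\times3$ matrices. Extremality therefore requires at least five such pairs, and $O$ is a 5-cycle.

The two neighbors of each vertex of $O$ span a facet, so $y_i\perp y_{i\pm2}$ with indices modulo five. Up to rotation, $y_6$ lies in the interior of the cone, in the open facet between $y_1$ and $y_2$, or on the ray of $y_1$. In each case $612$ and $615$ are independent triangles of $H$, so we may take $w_6,w_1,w_2,w_5$ real.

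- In the interior case, $6$ is adjacent to all vertices. Apply (R1) to $623$ and $654$.
- In the facet case, $6$ is adjacent to all vertices but $4$, and (R1) makes $w_3$ real. Row $4$ of $Y$ gives $v_4\in\operatorname{span}(v_3,v_5)$, and (R2) applies.
- In the ray case, rows $3$ and $4$ of $Y$ are supported on $\{2,3,4,5\}$, and $Y[3,4]$ is invertible. Thus $v_3,v_4\in\operatorname{span}(v_2,v_5)$, and (R2) applies to both.

All the $w_i$ are real, which completes the proof. □

We now turn to the higher levels. The link with Theorem 1 is that a certificate of any level induces a decomposition of type (1) at each zero. This extends an observation of Laurent and Vargas [9] about direct sums.

**Lemma 4** *Assume (2), and let $u$ be a zero with $S=S(u)$ and $J=J(u)$. Then $\mathcal D(M[J])$ is nonempty. Let $P_J$ be in its relative interior, and put $N_J=M[J]-P_J$. For each term $x^\varepsilon p^2$ of (2) with $\varepsilon\subseteq J$:*

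*(a) if $|\varepsilon\setminus S|\le1$, then $p(u)=0$;*

*(b) if $\varepsilon\subseteq S$, then the vector $(\partial_jp(u))_{j\in J}$ is in the range of $P_J$;*

*(c) if $\varepsilon\setminus S=\{i,j\}$ and $(N_J)_{ij}=0$, then $p(u)=0$.*

**Proof:** Substitute $x=u+y$ in (2), with $y$ supported on $J$. The left side becomes $(1+\sum y_i)^r\,y^TM[J]y$. The terms of degree zero and one give (a). Those of degree two give

$$y^TM[J]y=\sum_{\varepsilon\subseteq S}u^\varepsilon\,(\nabla p(u)\cdot y)^2+\sum_{|\varepsilon\setminus S|=2}u^{\varepsilon\cap S}\,p(u)^2\,y^{\varepsilon\setminus S}, \tag{3}$$

where the sums run over the terms with $\varepsilon\subseteq J$. The first sum defines an element of $\mathcal D(M[J])$. Statements (b) and (c) follow from the maximality of the range of $P_J$ and of the support of $N_J$. □

We will assemble a rational certificate from rational choices of these local decompositions. The patching follows the spirit of Scheiderer's local-global principle [15] and of [2, 17].

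Let $M$ be rational, copositive and nonzero, and define

$$\mathfrak s=\{f\in R:\ \pm f\in T+(q)\}.$$

This is an ideal, since every element of $R$ is a difference of squares. If a sum of elements of $T$ lies in $\mathfrak s$, so does each summand. Let $\mathfrak b$ be the ideal generated by $T\cap\mathfrak s$. For $u\in\Delta$, define the ideal

$$\mathfrak s_u=\{f\in R:\ af\in\mathfrak s\text{ for some }a\in R\text{ with }a(u)\ne0\}.$$

Since $q\in\mathfrak s$, we have $\mathfrak s_u=R$ unless $u$ is a zero.

**Lemma 5** *(a) If $q\in\mathfrak b$, then $q\in T$.*

*(b) Let $t\in T$, and let $\gamma\in R$ vanish at every $u\in\Delta$ with $t\notin\mathfrak s_u$. Then $\gamma^{2k}t\in\mathfrak b$ for some $k$.*

*(c) Let $u$ be a zero, let $J=J(u)$, and let $P_J\in\mathcal D(M[J])$ be rational, with $N_J=M[J]-P_J$. Then $\mathfrak s_u$ contains $x_j$ for $j\notin J$, $x_ix_j$ whenever $(N_J)_{ij}>0$, and $(\ell^Tx_J)^2$ for every rational $\ell$ in the range of $P_J$.*

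**Proof:** (a) Write $q=\sum a_kt_k$ with $t_k\in T\cap\mathfrak s$. By the definition of $\mathfrak s$, we have $sq=t_0+\sum t_k$ for some $s\in R$ and $t_0\in T$. Hence $q\le C\sum t_k\le Csq$ on $\Delta$, for a constant $C>0$. Since $q$ is positive on a dense subset of $\Delta$, it follows that $s\ge1/C$ on $\Delta$. For any $\tau\in R$,

$$q=\tau t_0+\sum_k\big(\tau+(1-\tau s)a_k\big)t_k.$$

Choose $\tau$ uniformly close to $1/s$ on $\Delta$. All the coefficients are then positive on $\Delta$, and so lie in $T$.

(b) The zeros in $\Delta$ of the ideal $\{a:at\in\mathfrak s\}$ are the points with $t\notin\mathfrak s_u$. By (P2), $\gamma^{2k}t+\tau t\in\mathfrak s$ for some $\tau\in T$. Hence $\gamma^{2k}t\in T\cap\mathfrak s$.

(c) We have

$$q=x_J^TP_Jx_J+x_J^TN_Jx_J+\sum_{j\notin J}x_jh_j,\qquad h_j=(Mx)_j+\sum_{i\in J}m_{ji}x_i.$$

Put $g=\prod_{j\notin J}(Mx)_j$. A zero $u'$ with $g(u')\ne0$ is supported in $J$, so $h_j(u')=2(Mu')_j>0$. Thus $g^2h_j$ is nonnegative at all zeros and positive at $u$.

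Apply (P1) with $I=(q)$ to each $g^2h_j$, and let $w$ be $g^2$ times the product of the resulting multipliers. Then $w\in T$ and $w(u)>0$. Moreover $wh_j\equiv b_j\pmod q$, where $b_j\in T$ and $b_j(u)>0$. Consequently

$$w\,x_J^TP_Jx_J+w\,x_J^TN_Jx_J+\sum_{j\notin J}x_jb_j\equiv0\pmod q.$$

The matrix $P_J-\delta\ell\ell^T$ is positive semidefinite for a small rational $\delta>0$. So positive rational multiples of $w(\ell^Tx_J)^2$, $wx_ix_j$ and $x_jb_j$ occur as summands, with remainder in $T$. They therefore lie in $\mathfrak s$. □

**Theorem 2** *Let $M$ be a rational matrix of order $n$ with a certificate of some level. Suppose that $\mathcal D(M[J(u)])$ is rationally dense for every zero $u$. Then $M$ has a rational certificate of some level. The hypothesis on the zeros holds automatically if $n\le7$.*

**Proof:** We may assume $M\ne0$. Fix a real certificate (2). For each set $J=J(u)$, fix a rational $P_J$ in the relative interior of $\mathcal D(M[J])$.

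Group the zeros according to their *type* $(S,J)=(S(u),J(u))$. The zeros of a given type form a nonempty relatively open subset of the real points of

$$L_{S,J}=\Big\{x\in\mathbb C^n:\ \sum x_i=1,\ \ x_i=0\ (i\notin S),\ \ (Mx)_j=0\ (j\in J)\Big\}.$$

The conclusions of Lemma 4 are polynomial equations in $u$. They therefore hold on all of $L_{S,J}$, with the range of $P_J$ complexified.

Fix $v\in\mathbb C^n$ with $\sum v_i=1$. We will find $a\in R$ with $a(v)\ne0$ and $aq\in\mathfrak b$.

Let $\mathcal F$ be the set of types with $v\in L_{S,J}$, and let $J^*$ be the union of their sets $J$. For each other type, choose a rational linear form that vanishes on $L_{S,J}$ but not at $v$. Let $\gamma$ be the product of these forms. Define

$$W=\{\ell\in\mathbb Q^{J^*}:\ \ell_J\in\operatorname{range}P_J\text{ for all }(S,J)\in\mathcal F\},$$

and let $E$ consist of the pairs $\{i,j\}\subseteq J^*$ with $(N_J)_{ij}>0$ for every $(S,J)\in\mathcal F$ such that $i,j\in J$. Consider the following elements of $T$:

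$$x_j\ \ (j\notin J^*),\qquad x_ix_j\ \ (\{i,j\}\in E),\qquad(\ell^Tx_{J^*})^2\ \ (\ell\in W). \tag{4}$$

By Lemma 5(c), each of them lies in the ideal $\mathfrak s_u$ whenever the type of $u$ is in $\mathcal F$. The polynomial $\gamma$ vanishes at all other zeros. By Lemma 5(b), each element of (4) enters $\mathfrak b$ after multiplication by a power of $\gamma$.

We claim that $q$ belongs to the ideal generated by (4). This is clear if $\mathcal F$ is empty, since then $J^*=\emptyset$. Otherwise the support $S_v$ of $v$ is contained in $S$ for every $(S,J)\in\mathcal F$, and $(Mv)_j=0$ for $j\in J^*$.

Substitute $x=v+y$ in (2), with $y$ supported on $J^*$, and compare the terms of degree two. The left side gives $y^TM[J^*]y$. A term $x^\varepsilon p^2$ with $\varepsilon\subseteq J^*$ contributes as follows.

- If $\varepsilon\subseteq S_v$, then $p(v)=0$, and the contribution is $v^\varepsilon(\nabla p(v)\cdot y)^2$. By Lemma 4(b), the gradient restricted to $J^*$ lies in $W\otimes\mathbb C$.
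- If $\varepsilon\setminus S_v=\{i\}$, choose a type in $\mathcal F$ with $i\in J$. Lemma 4(a) gives $p(v)=0$, so there is no contribution.
- If $\varepsilon\setminus S_v=\{i,j\}$, the contribution is a multiple of $p(v)^2y_iy_j$. By Lemma 4(a) and (c), it vanishes unless $\{i,j\}\in E$.
- If $|\varepsilon\setminus S_v|\ge3$, there is no contribution.

Hence $x_{J^*}^TM[J^*]x_{J^*}$ is a complex linear combination of the quadratic forms in (4). All these forms are rational, so it is also a rational combination. The remaining terms of $q$ involve some $x_j$ with $j\notin J^*$, and the claim follows.

We conclude that $\gamma^kq\in\mathfrak b$ for some $k$, while $\gamma(v)\ne0$. Since $v$ was arbitrary, the ideal $\{a:aq\in\mathfrak b\}$ has no complex zeros, and by the Nullstellensatz it contains $1$. Lemma 5(a) now gives $q\in T$.

Finally, let $n\le7$. The sets $\mathcal D(M[J(u)])$ are nonempty by Lemma 4, so Theorem 1 covers the case $|J(u)|\le6$. Otherwise $n=7$ and $Mu=0$. Every decomposition then has $Pu=0$, hence $Nu=0$. So for $i\in S(u)$, row $i$ of $P$ equals row $i$ of $M$. Delete this row and column if $m_{ii}=0$, and take the Schur complement at $i$ otherwise. This is a rational affine bijection from $\mathcal D(M)$ to $\mathcal D(M')$, with $M'$ rational of order six, and Theorem 1 applies again. □

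Every copositive matrix of order at most four satisfies (1) [3], and every one of order five has a real certificate [17]. Combining these facts with our theorems, we obtain:

**Corollary 1** *Every rational copositive matrix of order at most five has a rational certificate of some level. In order at most four, level zero suffices.*

## 5 Examples

We now show that neither bound on the order can be improved. Consider

$$M_7=\begin{bmatrix}
1&2&17&-20&0&36&36\\
2&6&36&-44&36&-2&36\\
17&36&297&-350&36&36&3\\
-20&-44&-350&414&36&36&36\\
0&36&36&36&2&0&-2\\
36&-2&36&36&0&1&-1\\
36&36&3&36&-2&-1&3
\end{bmatrix}.$$

Let $\eta\approx2.2188$ be the real root of the irreducible cubic $t^3-t^2-6$.

**Theorem 3** *The matrix $M_7$ has exactly one decomposition (1), and in it $p_{35}=2\eta^2-6$. In particular, it has no rational decomposition.*

**Proof:** Give $\mathbb R^3$ the inner product $\langle x,x'\rangle=2x_1x_1'+6x_2x_2'+x_3x_3'$, and let

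$$a_1=(0,0,1),\quad a_2=(1,0,2),\quad a_3=(1,1,17),\quad a_4=-a_1-a_2-a_3,$$

$$b_1=\tfrac16\big(3\eta^2-6\eta,\ \eta^2+2\eta-6,\ 0\big),$$

$$b_2=\tfrac1{27}\big(2\eta^2+4\eta-36,\ 10\eta-4\eta^2,\ 9-4\eta-2\eta^2\big),\qquad b_3=-b_1-b_2.$$

The identities below follow by expansion, using $\eta^3=\eta^2+6$ and $\eta^4=\eta^2+6\eta+6$. First,

$$\langle b_1,b_1\rangle=2,\qquad\langle b_2,b_2\rangle=1,\qquad\langle b_1,b_2\rangle=0,$$

$$\langle a_1,b_1\rangle=0,\quad\langle a_2,b_2\rangle=-2,\quad\langle a_3,b_1\rangle=2\eta^2-6,\quad\langle a_3,b_2\rangle=3-2\eta^2,$$

so that $\langle a_3,b_3\rangle=3$.

Let $P$ be the Gram matrix of $a_1,\dots,a_4,b_1,b_2,b_3$. It agrees with $M_7$ on the two diagonal blocks and at the entries $15$, $26$, $37$. Its other entries are at most $\sqrt{414\cdot3}<36$ by the Cauchy–Schwarz inequality. Thus $M_7-P$ is nonnegative.

For uniqueness, define

$$\Omega=\begin{bmatrix}4\eta^2-12&-5\eta^2+15\eta-12\\-5\eta^2+15\eta-12&-2\eta^2+6\eta+60\end{bmatrix}\approx\begin{bmatrix}7.69&-3.33\\-3.33&63.47\end{bmatrix},$$

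$$d_1=3\eta^2-9\eta+72,\qquad d_2=3\eta^2+3\eta+24,\qquad d_3=4.$$

Then $\Omega\succ0$, all $d_j$ are positive, and

$$\Omega_{j1}b_1+\Omega_{j2}b_2=d_3a_3-d_ja_j,\qquad j=1,2. \tag{5}$$

Let $M_7=P'+N'$ be any decomposition. The entries of each diagonal block of $M_7$ sum to zero, so $N'$ vanishes on both blocks. After enlarging the space, we may therefore write $P'$ as the Gram matrix of $a_1,\dots,a_4,b_1',b_2',b_3'$. The $b_j'$ have the same Gram matrix as the $b_j$, and in particular they sum to zero. By (5),

$$\sum_{j,l=1}^2\Omega_{jl}\langle b_j'-b_j,\,b_l'-b_l\rangle=2\sum_{j=1}^3d_j\langle a_j,\,b_j'-b_j\rangle=-2\sum_{j=1}^3d_j\,n'_{j,j+4}\le0.$$

Since $\Omega\succ0$, this forces $b_j'=b_j$, and so $P'=P$. □

The other two conjugates of $\eta$ are not real, so the averaging used in Theorem 1 is unavailable here. By Theorem 2, however, $M_7$ does have a rational certificate at some higher level.

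This remedy disappears after one more row is added. We use the zero row construction of [9].

**Theorem 4** *The matrix $M_8=M_7\oplus(0)$ has a certificate of every level. The coefficients of any such certificate generate a field containing $\eta$. In particular, $M_8$ has no rational certificate of any level.*

**Proof:** The matrix $M_8$ satisfies (1), and the levels are nested. The point $u=e_8$ is a zero with $J(u)=\{1,\dots,8\}$. Given a certificate with coefficients in a field $F$, identity (3) gives a decomposition of $M_8$ over $F$. Restricting it to the first seven indices gives one of $M_7$. By Theorem 3, $F$ contains $2\eta^2-6$, which generates $\mathbb Q(\eta)$. □

The same proof works if $(\sum x_i)^r$ is replaced by any rational form that is positive at $e_8$. Appending further zero rows gives counterexamples in all larger orders.

## 6 Conclusions

For rational matrices, condition (1) always has a rational witness when it holds if and only if the order is at most six. For Parrilo's hierarchy as a whole, the corresponding bound is seven. From order eight on, a matrix can pass even the simplest test while no level yields a rational identity.

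Theorem 2 gives no bound on the increase in level needed to reach a rational certificate. In particular, we do not know the smallest order in which the level one LMIs of [13] can have a real solution but no rational one. Theorem 4 shows that it is at most eight. It would also be useful to bound the bit size of the rational certificates in the orders where they exist.
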